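# Sharp Linear Convergence of DiffEM: The Identifiability Constant Enters Through Its Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiffEM learns a distribution from corrupted observations by running Expectation-Maximization (EM) with a learned posterior sampler. It is known to converge linearly from a warm start, with time constant $\kappa+1$, where $\kappa$ measures identifiability in KL divergence. We show that for atomless data this identifiability assumption forces the channel to reveal the clean sample exactly with probability at least $1/\kappa$. Using this, we prove that the same algorithm needs no warm start and has time constant $O(\kappa_{\mathrm H}\log(e\kappa/\kappa_{\mathrm H}))$, where $\kappa_{\mathrm H}\le\kappa$ is the Hellinger condition number. The time constant and the dependence on the sampler's errors are optimal up to absolute constants. For random masking of redundant data in dimension $d$, the iteration bound drops from exponential to nearly linear in $d$.

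## 1 Introduction

In many applications a generative model must be trained from masked or otherwise degraded samples. EM does this by alternately reconstructing the data and refitting the model [2, 3]. In DiffEM, due to Hosseintabar, Chen, Daras, Torralba and Daskalakis [1], the model is a conditional diffusion sampler. Every iteration trains a network, so the number of iterations governs the cost.

The guarantee in [1] for recovering the clean distribution assumes that corruption shrinks KL divergence by a factor of at most $\kappa$. It takes about $\kappa$ iterations to reduce the error by a constant factor. This number can be enormous. If each of $d$ coordinates is observed with probability $p$, we show that $\kappa\ge p^{-d}$ for every atomless data distribution, even one supported on a line.

Our main observation is that this assumption also keeps the iterates above $1/\kappa$ times the data distribution. On such priors, KL divergence and squared Hellinger distance differ by a factor $O(1+\log\kappa)$. The rate is therefore governed by a Hellinger condition number, which can be exponentially smaller than $\kappa$. We characterize the assumption (Theorem 1), prove the improved guarantee (Theorem 3), show that it is sharp (Proposition 4), and apply it to masking (Proposition 6).

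### 1.1 Preliminaries

**Problem setup.** The spaces $\mathcal X,\mathcal Y$ are standard Borel. A clean sample $X\sim P_X^\star$ passes through a known channel, $Y\sim\mathbf Q(\cdot|X)$. The pair has law $P^\star$, and $Y$ has law $P_Y^\star$. A prior $\pi$ induces the observation law $\mathbf Q_\#\pi$ and the posterior $P^\pi(\cdot|y)$. We call $P_X^\star$ *atomless* if every point has mass zero, as holds for any density on $\mathbb R^d$.

**Divergences.** For finite measures, $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, and $|\mu|$ denotes total mass. For probability measures, $H^2\le D_{\mathrm{KL}}$. We write $\phi(v)=v-1-\log v\ge0$ and $\log_+=\max\{\log,0\}$.

### 1.2 Related work

**Learning from corrupted data.** The closest result is [1, Proposition 3], recalled below. Modi et al. [4] prove KL contraction for a related transport scheme under a Lipschitz condition. Their time constant is at least of the order of a KL condition number over the model class. Lu, Yu and Lo [5] study an EM-like method for general channels. Kholkin et al. [6] prove consistency of the observed marginals for exact EM with missing data.

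**Convergence of EM.** The inequality behind the $1/K$ rate of exact EM is classical [7, 8], and [9] interprets the iteration as mirror descent. Linear rates for Bregman methods under restricted relative strong convexity appear in [10].

**Information inequalities.** Belzig et al. [11] rule out reverse data processing for non-unitary quantum channels that do not increase dimension, and they note that erasure channels escape this obstruction. Theorem 1 is a classical statement in a similar spirit. We also use the KL–Hellinger comparison of Birgé and Massart [12]. The path-length argument for Proposition 5 is modeled on analyses of boosting [13].

## 2 Expectation-Maximization under Identifiability

As in [1, Section 3], we study DiffEM with fresh observations. We assume $P_X^\star\ll\pi^{(0)}$. The $k$th M-step returns a sampler $q^{(k+1)}(\cdot|y)$ approximating $P^{(k)}(\cdot|y):=P^{\pi^{(k)}}(\cdot|y)$. The next E-step produces
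$$\pi^{(k+1)}=\mathbb E_{Y\sim P_Y^\star}\,q^{(k+1)}(\cdot|Y).$$
We use the two error measures of [1]:
$$\varepsilon^{(k)}=\mathbb E_{P_Y^\star}D_{\mathrm{KL}}\big(q^{(k+1)}(\cdot|Y)\,\|\,P^{(k)}(\cdot|Y)\big),\qquad \tilde\varepsilon^{(k)}=\mathbb E_{P^\star}\log\frac{P^{(k)}(X|Y)}{q^{(k+1)}(X|Y)}.$$
The errors of the prior, the observation law and the posterior sampler are
$$D_k=D_{\mathrm{KL}}(P_X^\star\|\pi^{(k)}),\quad F_k=D_{\mathrm{KL}}(P_Y^\star\|\mathbf Q_\#\pi^{(k)}),\quad \Delta_k=\mathbb E_{P_Y^\star}D_{\mathrm{KL}}\big(P^\star(\cdot|Y)\|q^{(k)}(\cdot|Y)\big).$$
When $D_k<\infty$, the chain rule gives
$$\Delta_{k+1}=D_k-F_k+\tilde\varepsilon^{(k)}.\tag{1}$$

### 2.1 Prior approach: the KL condition number

**Assumption 1** (Identifiability [1]). For some $\kappa\ge1$ and $R>0$, every $P$ with $D_{\mathrm{KL}}(P_X^\star\|P)\le R$ satisfies
$$D_{\mathrm{KL}}(P_X^\star\|P)\le\kappa\, D_{\mathrm{KL}}(P_Y^\star\|\mathbf Q_\#P).$$

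Under this assumption, with $D_0\le R$ and $\tilde\varepsilon^{(k)}\le\tilde\varepsilon\le R/\kappa$, Proposition 3 of [1] states that
$$D_K\le e^{-K/(\kappa+1)}D_0+(\kappa+1)\tilde\varepsilon.\tag{2}$$
To express this through the score-matching error, [1, Proposition 4] assumes a $\chi^2$ bound on each learned sampler and obtains $\tilde\varepsilon^{(k)}=O(\sqrt{\varepsilon^{(k)}})$.

### 2.2 Our approach: revealing observations

Let $E_\pi$ be the set of $y$ for which $P^\pi(\cdot|y)$ is a point mass. We call the problem **$\kappa$-revealing** if both of the following hold.

- **(R1)** For every prior $\pi\gg P_X^\star$, we have $\mathbf Q(E_\pi|x)\ge1/\kappa$ for $P_X^\star$-almost every $x$.
- **(R2)** For every probability measure $\nu\perp P_X^\star$, the part of $\mathbf Q_\#\nu$ singular to $P_Y^\star$ has mass at least $1/\kappa$.

**Theorem 1** (Structure of identifiable problems).

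(a) *A $\kappa$-revealing problem satisfies Assumption 1 with the same $\kappa$ and $R=\infty$. It also satisfies, for some $\kappa_{\mathrm H}\in[1,\kappa]$,*
$$H^2(P_X^\star,P)\le\kappa_{\mathrm H}\,H^2(P_Y^\star,\mathbf Q_\#P)\quad\text{for all }P.\tag{3}$$

(b) *If $P_X^\star$ is atomless and Assumption 1 holds, then the problem is $\kappa$-revealing.*

The proof is in Appendix A. For atomless data, the radius $R$ is thus irrelevant, and (3) is a consequence of Assumption 1.

The theorem also shows the limits of that assumption. Under nondegenerate additive Gaussian noise, posteriors are equivalent to the prior, so Assumption 1 fails for all atomless data. Neither (2) nor Theorem 3 covers that case.

## 3 Monotonic Improvement and Linear Convergence

**Faithful samplers.** Call step $k$ *faithful* if $q^{(k+1)}(\cdot|y)=P^{(k)}(\cdot|y)$ on some set $E\subseteq E_{\pi^{(k)}}$ with $\mathbf Q(E|x)\ge1/\kappa$ for $P_X^\star$-almost every $x$. In a $\kappa$-revealing problem, **every step with $\varepsilon^{(k)}<\infty$ is faithful**, because $D_{\mathrm{KL}}(q\|\delta_x)<\infty$ forces $q=\delta_x$.

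**Improvement in one step.** Define
$$G_k=\mathbb E_{P_X^\star}\,\phi\big(dP_X^\star/d\pi^{(k)}\big)\ge0.$$
This quantity is large when the prior badly underweights part of the data. The next lemma, proved in Appendix B.1, shows that it contributes to the progress of EM.

**Lemma 2** (Monotonic improvement in the latent space). *If $P_X^\star\ll\pi^{(k)}$ and step $k$ is faithful, then $\pi^{(k+1)}\ge P_X^\star/\kappa$. If also $D_k<\infty$, then*
$$D_{k+1}+G_{k+1}/\kappa\le\Delta_{k+1},\tag{4}$$
$$D_{k+1}+G_{k+1}/\kappa\le D_k-F_k+2\sqrt{(D_{k+1}+G_{k+1})\,\varepsilon^{(k)}}+\kappa\varepsilon^{(k)}.\tag{5}$$

**Convergence rate.** For any $\kappa_{\mathrm H}\in[1,\kappa]$ satisfying (3), set
$$\kappa_*=\min\Big\{\kappa,\ \kappa_{\mathrm H}\Big(2+\log\frac{\kappa}{\kappa_{\mathrm H}}\Big)\Big\}.$$
Our main result is proved in Appendix B.2.

**Theorem 3** (Sharp linear convergence of DiffEM). *Suppose that $P_X^\star$ is atomless and Assumption 1 holds, or more generally that the problem is $\kappa$-revealing. Suppose that every step is faithful. Then $D_k\le\log\kappa$ for all $k\ge1$. If $D_0<\infty$, the following hold for all $K\ge1$.*

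(a) *If $\tilde\varepsilon^{(k)}\le\tilde\varepsilon$ for all $k<K$, where $\tilde\varepsilon\ge0$, then*
$$D_K\le\Delta_K\le\Big(1-\frac1\kappa\Big)\exp\Big(-\frac{K-1}{\kappa_*+1}\Big)D_0+(\kappa_*+1)\,\tilde\varepsilon.$$

(b) *If $\varepsilon^{(k)}\le\varepsilon$ for all $k<K$, then*
$$D_K\le\frac43\exp\Big(-\frac{K-1}{2\kappa_*+1}\Big)D_0+20\,\kappa\kappa_*\,\varepsilon.$$

The bound in (a) is never larger than (2). It replaces $\kappa$ by $\kappa_*$ in both the rate and the error term, drops both smallness conditions, and also controls the posterior sampler. Part (b) is linear in the score-matching error and needs no $\chi^2$ assumption. Applying the theorem from $\pi^{(1)}$ replaces $D_0$ by $\log\kappa$ at the cost of one iteration, even if $D_0=\infty$. Faithfulness cannot be omitted from (a), as shown in Appendix B.5.

**Optimality.** The time constant and both error terms are optimal up to absolute constants, which we have not optimized. The proof is in Appendix B.3.

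**Proposition 4** (Matching lower bounds). *Let $\kappa\ge\kappa_{\mathrm H}\ge10^7$. Each of the following occurs for some initialization of some atomless problem satisfying Assumption 1 and (3) with these constants.*

(a) *The M-steps are exact, $D_0\le\log\kappa$, and $D_K\ge0.4\exp(-12000K/\kappa_*)$ for all $K$.*

(b) *For any prescribed $t\in(0,1]$, the errors satisfy $\tilde\varepsilon^{(k)}\le\tilde\varepsilon:=9t/\kappa_{\mathrm H}$ and $\varepsilon^{(k)}\le\varepsilon:=41t/(\kappa\kappa_{\mathrm H})$, while*
$$D_K\ge\kappa_*\tilde\varepsilon/18=\kappa\kappa_*\varepsilon/82\quad\text{for all }K.$$

**Convergence without Assumption 1.** Under (3) alone, exact EM still converges in KL divergence, but the rate can be polynomial. The proof is in Appendix B.4. We do not determine the best exponent.

**Proposition 5** (Polynomial convergence). *Suppose that (3) holds with $\kappa_{\mathrm H}\ge1$, the M-steps are exact, and $\Lambda_0:=3+\|\log_+(dP_X^\star/d\pi^{(0)})\|_{L^2(P_X^\star)}<\infty$. Then, for $K\ge1$,*
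$$D_K\le D_0^{1-c}\Big(\frac{\kappa_{\mathrm H}\Lambda_0^2}{K}\Big)^{c},\qquad c=\frac1{1+\sqrt{8\kappa_{\mathrm H}}}.$$
*There is such a problem with $P_X^\star\le8\pi^{(0)}$ and $D_K\ge0.004\,K^{-67}$ for all $K\ge1$.*

## 4 Example: Random Masking

Let $\mathcal X=\mathbb R^d$ and $Y=(S,X_S)$, where $S$ contains each coordinate independently with probability $p\in(0,1)$. Noiseless masking is the corruption used in the CelebA experiment of [1].

Call $P_X^\star$ *redundant* if it is concentrated on a Borel set $\mathcal M$ with the following property: for a random mask $S_1$ of rate $p/2$, the map $x\mapsto x_{S_1}$ is injective on $\mathcal M$ with probability at least $1/2$. This holds if any $m$ coordinates determine a point of $\mathcal M$ and $pd\ge2m$. Examples are sampled polynomials of degree less than $m$, and signals that are $(m/2)$-sparse in a generic dictionary.

**Proposition 6** (Masking).

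(a) *The problem is $p^{-d}$-revealing, and any sampler that returns fully observed inputs unchanged is faithful. For atomless $P_X^\star$, Assumption 1 fails for every $\kappa<p^{-d}$.*

(b) *If $P_X^\star$ is redundant, one can take $\kappa_{\mathrm H}\le24/p$, and hence*
$$\kappa_*\le\frac{24}{p}\Big(2+d\log\frac1p\Big).$$

(c) *If $pd\ge2$, there are a redundant atomless $P_X^\star$ and a prior $\pi^{(0)}\ge p^dP_X^\star$ for which exact EM has $D_K\ge d\log\frac1p-K\log\frac3{1-p}$.*

The proof is in Appendix C. For fixed $p$, exact EM on redundant data therefore reaches KL error $\delta$ in $O(d\log(d/\delta))$ iterations, and order $d$ iterations can be necessary. In comparison, the time constant in (2) is at least $p^{-d}$.

The condition $P_X^\star\ll\pi^{(0)}$ holds whenever $\pi^{(0)}$ comes from an imputation that keeps the observed coordinates. These are bounds on the number of iterations and do not give a polynomial sample complexity, since Theorem 3(b) retains a factor $\kappa$.

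## Appendix A Proofs from Section 2

Throughout the appendices, $\mathbb E$ denotes expectation under $P^\star$. For $\pi\gg P_X^\star$, write $r=dP_X^\star/d\pi$ and $s=dP_Y^\star/d\mathbf Q_\#\pi$. Let $\pi_\perp$ be the part of $\pi$ singular to $P_X^\star$. Then
$$D_{\mathrm{KL}}(P_X^\star\|\pi)=\mathbb E\,\phi(1/r)+|\pi_\perp|,\qquad H^2(P_X^\star,\pi)=\mathbb E(1-r^{-1/2})^2+|\pi_\perp|.\tag{6}$$
The same identities hold on $\mathcal Y$, with $s$ in place of $r$. Bayes' rule gives $P^\star(dx|y)=r(x)P^\pi(dx|y)/s(y)$. Hence, almost surely on $\{Y\in E_\pi\}$,
$$P^\pi(\cdot|Y)=P^\star(\cdot|Y)=\delta_X,\qquad s(Y)=r(X).\tag{7}$$

### A.1 Proof of Theorem 1(a)

Let $\pi\gg P_X^\star$. For any $\psi\ge0$, (7) and (R1) give $\mathbb E\psi(s(Y))\ge\mathbb E\psi(r(X))/\kappa$. By (R2), the singular part of $\mathbf Q_\#\pi$ has mass at least $|\pi_\perp|/\kappa$. By (6), both inequalities hold for $\pi$ with constant $\kappa$.

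For general $P$, apply this to $(1-t)P+tP_X^\star$ and let $t\downarrow0$. Use convexity on the right side and lower semicontinuity on the left. ∎

### A.2 Proof of Theorem 1(b)

**Condition (R2).** Let $\nu\perp P_X^\star$, and let $w$ be the density of the absolutely continuous part of $\mathbf Q_\#\nu$ with respect to $P_Y^\star$. For small $t>0$, Assumption 1 applied to $(P_X^\star+t\nu)/(1+t)$ gives
$$\log(1+t)\le\kappa\big[\log(1+t)-\mathbb E\log(1+tw)\big].$$
Divide by $t$ and let $t\downarrow0$. Dominated convergence yields $1-\mathbb Ew\ge1/\kappa$.

**Condition (R1).** We test the assumption on priors that nearly delete a small set and add a small multiple of $\pi$ outside it.

By the measure isomorphism theorem [14, Theorem 17.41], an atomless standard Borel probability space is Borel isomorphic to $[0,1]$ with Lebesgue measure. We may therefore take $(\mathcal X,P_X^\star)$ to be that space.

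Fix $\pi\gg P_X^\star$ and a Borel set $B$. Partition $[0,1]$ into $n\ge2$ intervals $I_i$ of length $1/n$. Put $B_i=B\cap I_i$, $L=\sqrt n$, and
$$P_i=Z_i^{-1}\Big(P_X^\star|_{B_i^c}+e^{-L}P_X^\star|_{B_i}+n^{-1}\pi|_{B_i^c}\Big).$$
The normalizing constant satisfies $|Z_i-1|\le1/n$. We have
$$D_{\mathrm{KL}}(P_X^\star\|P_i)=\log Z_i+LP_X^\star(B_i)-\int_{B_i^c}\log\Big(1+\frac1{nr}\Big)dP_X^\star.$$
The integral lies in $[0,1/n]$, so the divergence is within $3/n$ of $LP_X^\star(B_i)\le n^{-1/2}$. In particular, it is at most $R$ for large $n$.

On the observation side, $D_{\mathrm{KL}}(P_Y^\star\|\mathbf Q_\#P_i)=\log Z_i+\mathbb E\ell_i(Y)$, where
$$\ell_i(y)=-\log\Big(P^\star(B_i^c|y)+e^{-L}P^\star(B_i|y)+\frac{P^\pi(B_i^c|y)}{n\,s(y)}\Big).$$
Summing Assumption 1 over $i$ gives
$$LP_X^\star(B)-3\le\kappa\Big(1+\mathbb E\sum_i\ell_i(Y)\Big).\tag{8}$$

Fix $y$ outside a $P_Y^\star$-null set. If $P^\star(B_i|y)\le1/2$, then $\ell_i(y)\le2P^\star(B_i|y)$, so these indices contribute at most $2$ in total. At most one other index exists. It satisfies
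$$\ell_i(y)\le\min\Big\{L,\ \log\frac{n\,s(y)}{1-\max_jP^\pi(I_j|y)}\Big\}.$$
There are two cases.

- If $y\notin E_\pi$, the support of $P^\pi(\cdot|y)$ contains two points. Fix neighborhoods of them at positive distance from each other. Every short interval misses one of these, so $1-\max_jP^\pi(I_j|y)$ stays bounded away from zero for large $n$. The exceptional term is at most $O(\log n)=o(L)$.
- If $y\in E_\pi$, then $P^\star(\cdot|y)$ is a point mass. An exceptional index exists only if $P^\star(B|y)=1$.

Thus $L^{-1}\sum_i\ell_i\le3$, and its limit superior is at most $\mathbf 1_{E_\pi}(y)P^\star(B|y)$. Divide (8) by $L$ and apply the reverse Fatou lemma:
$$P_X^\star(B)\le\kappa P^\star(X\in B,\ Y\in E_\pi)=\kappa\int_B\mathbf Q(E_\pi|x)\,P_X^\star(dx).$$
Since $B$ is arbitrary, (R1) follows. ∎

## Appendix B Proofs from Section 3

### B.1 Proof of Lemma 2

Drop the index $k$, and use primes for $k+1$. Let $E$ be the set in the definition of faithfulness, and let $\Gamma(dx,dy)=q'(dx|y)P_Y^\star(dy)$. By (7), $\Gamma=P^\star$ on $\mathcal X\times E$. Therefore
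$$\pi'(dx)\ge\mathbf Q(E|x)P_X^\star(dx)\ge P_X^\star(dx)/\kappa.$$
Choose $r'=dP_X^\star/d\pi'$ with values in $[0,\kappa]$.

Suppose that $W\ge0$ is integrable and equals $r'(X)$ on $\{Y\in E\}$. Since $\phi\ge0$,
$$\mathbb E\log W=\mathbb EW-1-\mathbb E\phi(W)\le\mathbb EW-1-G'/\kappa.\tag{9}$$

For (4), take $W=r'(X)\gamma(X,Y)$, where $\gamma$ is the density of the absolutely continuous part of $\Gamma$ with respect to $P^\star$. Then $\mathbb EW\le\int r'\,d\pi'=1$ and $\mathbb E\log W=D'-\Delta'$. Now (9) gives (4).

For (5), take $W=r'(X)s(Y)/r(X)$, which is admissible by (7). Here $\mathbb E\log W=D'+F-D$. Also $\mathbb EW\le\int r'\,d\bar\pi$, where $\bar\pi=\mathbb E\,P^\pi(\cdot|Y)$ is the exact update. Convexity gives $H^2(\bar\pi,\pi')\le D_{\mathrm{KL}}(\pi'\|\bar\pi)\le\varepsilon^{(k)}$.

Using densities with respect to a common measure, put $\zeta=\sqrt{\bar\pi}-\sqrt{\pi'}$. Then
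$$\int r'\,d\bar\pi-1=\int(r'-1)\big(2\sqrt{\pi'}\,\zeta+\zeta^2\big)\le2\Big(\varepsilon^{(k)}\int(r'-1)^2d\pi'\Big)^{1/2}+\kappa\varepsilon^{(k)}.$$
Finally, $\int(r'-1)^2d\pi'=\mathbb Er'-1=D'+G'$. Substituting into (9) gives (5). ∎

### B.2 Proof of Theorem 3

By Theorem 1, the problem is $\kappa$-revealing and $D_k\le\kappa F_k$. Lemma 2 and induction give $\pi^{(k)}\ge P_X^\star/\kappa$ for $k\ge1$. Hence $D_k\le\log\kappa$.

**Comparison of divergences.** We use the pointwise form of the inequality in [12]:
$$\phi(1/r)\le(2+\log_+r)(1-r^{-1/2})^2,\qquad r>0.\tag{10}$$
To check it, put $v=r^{-1/2}$. For $v\ge1$, use $\log v\ge(v-1)-(v-1)^2/2$. For $v<1$, it is equivalent to
$$-2\log v\le\frac{(1-v)(3-v)}{v(2-v)},$$
which follows from $-2\log v\le(1-v^2)/v$ and $(1+v)(2-v)\le3-v$.

Let $M=\kappa/\kappa_{\mathrm H}\ge1$. We have $\log_+r\le\log M+r/M$ and $r(1-r^{-1/2})^2\le\phi(r)$. Hence (6) and (10) give
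$$D_k\le(2+\log M)H^2(P_X^\star,\pi^{(k)})+G_k/M.$$
By (3), $H^2(P_X^\star,\pi^{(k)})\le\kappa_{\mathrm H}F_k$. Together with $D_k\le\kappa F_k$, this yields
$$D_k\le\kappa_*\big(F_k+G_k/\kappa\big).\tag{11}$$
Put $V_k=D_k-F_k$, so that $0\le V_k\le(1-1/\kappa)D_k$.

**Part (a).** For $k\ge1$, (4) and (11) give
$$\Delta_k\ge V_k+F_k+G_k/\kappa\ge(1+1/\kappa_*)V_k.$$
By (1),
$$\Delta_{k+1}\le\frac{\kappa_*}{\kappa_*+1}\Delta_k+\tilde\varepsilon,\qquad\Delta_1\le(1-1/\kappa)D_0+\tilde\varepsilon.$$
Iterating proves the bound on $\Delta_K$, and (4) gives $D_K\le\Delta_K$.

**Part (b).** Apply $2\sqrt{x\varepsilon}\le x/(4\kappa)+4\kappa\varepsilon$ in (5) to get
$$D_{k+1}+\frac{3G_{k+1}}{4\kappa}-\frac{D_{k+1}}{4\kappa}\le V_k+5\kappa\varepsilon.\tag{12}$$
By (11) and $\kappa_*\le\kappa$, the left side is at least
$$V_{k+1}+\frac{3D_{k+1}}{4\kappa_*}-\frac{D_{k+1}}{4\kappa_*}\ge\Big(1+\frac1{2\kappa_*}\Big)V_{k+1}.$$
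Thus $V_k\le e^{-k/(2\kappa_*+1)}D_0+10\kappa\kappa_*\varepsilon$. The left side of (12) is also at least $\frac34D_{k+1}$. Taking $k=K-1$ and using $\kappa_*\ge1$ finishes the proof. ∎

### B.3 Proof of Proposition 4

We build discrete examples. To make them atomless, append to $X$ an independent uniform variable $U\in[0,1]$ that is always observed, and use product priors. The dynamics and errors are unchanged.

Inequality (3) is also preserved. If the absolutely continuous part of the marginal $P_U$ has density $\varphi$, then
$$H^2(P_X^\star\otimes\mathrm{Leb},P)=H^2(\mathrm{Leb},P_U)+\int\sqrt{\varphi(u)}\,H^2\big(P_X^\star,P(\cdot|u)\big)\,du,$$
and the same identity holds for observations.

Put $\beta=1/\kappa$. In both examples, each state emits a symbol unique to it with probability at least $\beta$. The examples are therefore $\kappa$-revealing and satisfy Assumption 1.

**Part (a): construction.** The example is a chain of levels in which an error at one level blocks the correction of the next. Set
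$$\theta=\tfrac1{100},\qquad w=\tfrac1{200},\qquad\eta=300/\kappa_{\mathrm H},\qquad\xi=\sqrt{\eta/w}\le\tfrac1{10}.$$
The states are $(j,\sigma)$, with level $j\ge0$ and sign $\sigma=\pm1$. Let $P_X^\star(j,\sigma)=\mu_j/2$, where $\mu_j=(1-\theta)\theta^j$. From $(j,\sigma)$, the channel outputs:

- the state itself, with probability $\beta$;
- a symbol $[j,\tau]$, with probability $w$, where $\tau=\pm1$ has mean $\xi\sigma$;
- a symbol $[j+1,\tau]$, with probability $w\theta$, where $\tau=\pm1$ has mean $-4\xi\sigma$;
- the level $j$ alone, with the remaining probability $v\ge0.99$.

For a prior $\pi$, define
$$m_j=\frac{\pi(j,+)+\pi(j,-)}{\mu_j},\qquad e_j=\frac{\pi(j,+)-\pi(j,-)}{\mu_j},\qquad b_j=e_j-4e_{j-1},$$
with $m_{-1}=e_{-1}=0$. Let $n_0=1$ and $n_j=2$ for $j\ge1$. Then
$$P_Y^\star[j,\tau]=\frac{w\mu_j}2n_j,\qquad\mathbf Q_\#\pi[j,\tau]=\frac{w\mu_j}2\big(m_j+m_{j-1}+\tau\xi b_j\big).\tag{13}$$

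**Verification of (3).** Write $\|\cdot\|$ for the norm of $\ell^2(\mu)$, and let $h=H(P_Y^\star,\mathbf Q_\#\pi)$.

Suppose first that all $m_j=1$. Then $H(P_X^\star,\pi)\le\|e\|$ and $\|b\|\ge(1-4\sqrt\theta)\|e\|=0.6\|e\|$. Since $|\xi b_j|\le1/2$ and $(\sqrt2+\sqrt{2.5})^2\le9$, (13) gives $h^2\ge\eta\|b\|^2/9$. Thus $H(P_X^\star,\pi)\le5\eta^{-1/2}h$.

For general $\pi$, let $\hat\pi$ have level masses $\mu_j$ and the same conditional laws of the sign. The level-only outputs show that $H(\pi,\hat\pi)\le h/\sqrt v\le2h$. By data processing, $H(P_Y^\star,\mathbf Q_\#\hat\pi)\le3h$. Therefore
$$H(P_X^\star,\pi)\le2h+15\eta^{-1/2}h\le17\eta^{-1/2}h.$$
This proves (3), because $289/\eta\le\kappa_{\mathrm H}$.

**Dynamics.** We start with all $m_j=1$. The outputs of the first and last types identify the level, and those identifying level $j$ have $P_Y^\star$-mass $(1-w-w\theta)\mu_j$. The other outputs compatible with level $j$ have mass at most $2w(1+\theta)\mu_j$. Every iterate therefore has $|m_j-1|\le0.01$, and so $|e_j|\le1.01$.

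Let $s_{j,\tau}$ be the ratio of the first quantity in (13) to the second. It is at most $1.4$. The exact update is
$$\pi'(j,\sigma)=\beta\mu_j/2+\pi(j,\sigma)\,g_{j,\sigma},$$
where
$$g_{j,\sigma}=\frac v{m_j}+w\sum_\tau\frac{1+\tau\xi\sigma}2s_{j,\tau}+w\theta\sum_\tau\frac{1-4\tau\xi\sigma}2s_{j+1,\tau}\in[0.9,1.1].$$
Subtracting,
$$g_{j,-}-g_{j,+}=\eta\big(A_jb_j-4\theta A_{j+1}b_{j+1}\big),\qquad A_j=\frac{2n_j}{(m_j+m_{j-1})^2-\xi^2b_j^2}.$$
Here $A_0\le2.1$ and $A_j\in[0.98,1.1]$ for $j\ge1$. Thus $|A_jb_j|\le5.6$ for all $j$, and $g_{j,-}/g_{j,+}\le1+7\eta$.

Let $f_j=\pi(\sigma=-1\mid j)$. If $j\ge1$ and $f_{j-1}\le1/8$, then $e_{j-1}\ge0.74$. In that case $b_j\le-1.95$, so $g_{j,-}/g_{j,+}\le1-\eta$. Since
$$f_j'\le\beta+\frac{f_jg_{j,-}}{f_jg_{j,-}+(1-f_j)g_{j,+}},$$
we obtain
$$f_j'\le\beta+(1+7\eta)f_j\ \text{ always},\qquad f_j'\le\beta+(1-\eta/2)f_j\ \text{ if }f_{j-1},f_j\le\tfrac18.\tag{14}$$
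The chain rule also gives
$$f_j\le\tfrac18\quad\Longrightarrow\quad D_{\mathrm{KL}}(P_X^\star\|\pi)\ge\tfrac{\mu_j}2\log\tfrac{16}7\ge0.4\,\theta^j.\tag{15}$$

Start with all $f_j=f_*:=2\beta/\eta=\kappa_{\mathrm H}/(150\kappa)$. Then $\pi^{(0)}\ge P_X^\star/\kappa$. Let $T_j$ be the first time at which $f_j>1/8$, and put $T_{-1}=0$.

By (14), $f_j\le f_*$ up to time $T_{j-1}$. After $n$ further steps, $f_j\le f_*(1+8\eta)^n$. Consequently $T_j\ge T_{j-1}+T$, where
$$T=\frac1{8\eta}\log\frac1{8f_*}\ge\frac{\kappa_*}{2400}.$$
At time $K$, the level $j=\lfloor K/T\rfloor$ still has $f_j\le1/8$. By (15), $D_K\ge0.4\cdot100^{-K/T}$, which proves (a).

**Part (b).** Now put $\eta=3/\kappa_{\mathrm H}$ and $u=\beta/\eta\le1/3$. Take states $a,b,z$, with $P_X^\star=(t,1-t,0)$. The channel reveals these states with probabilities $\beta,1,\eta$ respectively, and otherwise outputs a common symbol $*$.

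Merging the outputs $a$ and $*$ shows that
$$H^2(P_Y^\star,\mathbf Q_\#P)\ge\Big(\sqrt t-\sqrt{P(a)+(1-\eta)P(z)}\Big)^2+\Big(\sqrt{1-t}-\sqrt{P(b)}\Big)^2+\eta P(z).$$
The quantity $(\sqrt t-\sqrt{P(a)})^2$ is at most twice the first term plus $2P(z)$. Hence (3) holds with constant $3/\eta=\kappa_{\mathrm H}$.

Let $\pi^{(0)}=(tu,\,1-t,\,t(1-u))$. Let each sampler be exact except at $*$, where it returns $a$ with probability $(u-\beta)/(1-\beta)$ and $z$ otherwise. The prior then never changes, so
$$D_K=t\log(3\kappa/\kappa_{\mathrm H})\ge t\kappa_*/(2\kappa_{\mathrm H}).$$
At $*$, the exact and learned odds of $a$ against $z$ are
$$o=\frac{u(1-\beta)}{(1-u)(1-\eta)},\qquad o'=\frac{u(1-\eta)}{1-u}.$$
They satisfy $0\le\log(o/o')\le3\eta$ and $o-o'\le4.5u\eta$. Thus $\tilde\varepsilon^{(k)}\le3t\eta$. Bounding the Bernoulli KL divergence by its symmetrization gives
$$\varepsilon^{(k)}\le t(o-o')\log(o/o')\le13.5\,t\beta\eta.$$
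These imply the stated bounds. ∎

### B.4 Proof of Proposition 5

**Upper bound.** Exact EM satisfies $r_{k+1}(X)=r_k(X)/\mathbb E[s_k(Y)|X]$. Jensen's inequality gives $D_{k+1}\le D_k-F_k$ and
$$\log r_{k+1}\le\log r_k+\mathbb E[\log_+(1/s_k)\mid X].$$
Define $\Lambda_{k+1}=\Lambda_k+\sqrt{2F_k}$. Since $(\log_+v)^2\le2\phi(v)$, (6) and induction give $3+\|\log_+r_k\|_{L^2(P_X^\star)}\le\Lambda_k$.

Write $H_k=H(P_X^\star,\pi^{(k)})\le\sqrt2$. By (10), Cauchy–Schwarz and (3),
$$D_k\le2H_k^2+\|\log_+r_k\|_{L^2(P_X^\star)}H_k\le\Lambda_k\sqrt{\kappa_{\mathrm H}F_k}.$$
We use this in two ways. First, with $a=(2\kappa_{\mathrm H})^{-1/2}$,
$$D_{k+1}\le D_k\Big(1-a\,\frac{\Lambda_{k+1}-\Lambda_k}{\Lambda_k}\Big)\le D_k\Big(\frac{\Lambda_k}{\Lambda_{k+1}}\Big)^a,$$
so $D_K\le D_0(\Lambda_0/\Lambda_K)^a$.

Second, $D_{k+1}\le D_k-D_k^2/(\kappa_{\mathrm H}\Lambda_K^2)$ for $k<K$, so $D_K\le\kappa_{\mathrm H}\Lambda_K^2/K$. Take the geometric mean of the two bounds with weights $1-c$ and $c=a/(2+a)$. The factor $\Lambda_K$ cancels, giving the claim.

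**Lower bound.** Use the chain of Appendix B.3 with $\beta=0$ and $\kappa_{\mathrm H}=10^7$, starting from $m_j=1$ and $f_j=1/16$. The proofs of (3), (14) and (15) remain valid.

By (14), $n$ steps after $T_{j-1}$ we have $f_j\le\frac1{16}\exp(-\eta T_{j-1}/2+7\eta n)$. Thus $T_j\ge\frac{15}{14}T_{j-1}$, and $T_0\ge1$. Applying (15) with $j=\lfloor\log K/\log\frac{15}{14}\rfloor+1$ gives $D_K\ge0.004K^{-67}$. ∎

### B.5 The need for faithfulness

Take the chain with $\kappa_{\mathrm H}=10^7$ and $\beta=1/\kappa$, initialized as in Appendix B.4. Let the sampler discard the sign of a revealed state and use only its level. On all other outputs it is exact.

The iterates are then those of exact EM with $\beta=0$, so $D_K\ge0.004K^{-67}$. On the other hand,
$$\tilde\varepsilon^{(k)}\le\beta(\log2+D_k)\le\beta(\log 2+D_0)\le2/\kappa.$$
Since $\kappa_*=O(\log\kappa)$, the bound of Theorem 3(a) fails at $K=\lceil\log^3\kappa\rceil$ for large $\kappa$.

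## Appendix C Proof of Proposition 6

**Part (a).** The full mask has probability $p^d$ and reveals $X$. This gives (R1), (R2) and faithfulness.

For the converse, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis and $\mathbf e_0=0$. Let $\pi$ be the law of $X+\mathbf e_I$, with $I$ independent and uniform on $\{0,\dots,d\}$. If $i\notin S$, then $P_X^\star$ and its translate by $\mathbf e_i$ have the same $S$-marginal. For $P_Y^\star$-almost every $y$ with this mask, both $P^\star(\cdot|y)$ and its translate are therefore absolutely continuous with respect to $P^\pi(\cdot|y)$. So $P^\pi(\cdot|y)$ is not a point mass. Hence $P_Y^\star(E_\pi)=p^d$, and Theorem 1(b) forces $\kappa\ge p^{-d}$.

**Part (b).** Call $S$ *good* if $x\mapsto x_S$ is injective on $\mathcal M$. Supersets of good sets are good. For good $S$, the image $\mathcal M_S$ and the inverse map are Borel, by the Lusin–Souslin theorem [14, Theorem 15.1]. The set
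$$N=\{(S,v):S\text{ is good and }v\notin\mathcal M_S\}$$
is $P_Y^\star$-null.

Fix $z\notin\mathcal M$. Couple $S\supseteq S_1\cup S_2$, where $S_1,S_2$ are independent masks of rate $p/2$. If $S_1$ is good, at most one point of $\mathcal M$ agrees with $z$ on $S_1$. Such a point differs from $z$ in some coordinate, which lies in $S_2$ with probability $p/2$. Hence $\mathbf Q(N|z)\ge p/4$.

Write $P=\mu+\nu$ with $\mu=P|_{\mathcal M}$, and let $h=H(P_Y^\star,\mathbf Q_\#P)$. The set $N$ gives $|\nu|\le4h^2/p$. Good masks preserve Hellinger distance between measures on $\mathcal M$, so
$$\tfrac12H^2(P_X^\star,\mu)\le H^2(P_Y^\star,\mathbf Q_\#\mu)\le\big(h+\sqrt{|\nu|}\big)^2.$$
Therefore
$$H^2(P_X^\star,P)=H^2(P_X^\star,\mu)+|\nu|\le4h^2+5|\nu|\le24h^2/p.$$
Take $\kappa=p^{-d}$ and $\kappa_{\mathrm H}=\min\{\kappa,24/p\}$.

**Part (c).** Let $X=(U,\dots,U)$, with $U$ uniform on $[0,1/2]$. Let $\nu$ be the law of $X+\mathbf e_I$, with $I$ independent and uniform on $\{1,\dots,d\}$. By symmetry, exact EM preserves the family $uP_X^\star+(1-u)\nu$, on which the KL error is $\log(1/u)$.

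Let $J\sim\mathrm{Bin}(d,1-p)$ be the number of hidden coordinates. The update is
$$u'=\mathbb E_J\frac{u}{u+(1-u)J/d}\le p^d+u\,\mathbb E_J\frac{2d}{J+1}\le p^d+\frac{2u}{1-p}.$$
Starting from $u_0=p^d$, we get $u_K\le p^d\big(3/(1-p)\big)^K$. ∎
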